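# Identification and Estimation of Spatial Spillovers from Errors in the Weight Matrix under a Common Shock

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial weight matrix can be modelled as a linear combination of expert matrices plus a sparse adjustment. We study this model when the experts are row-normalized, the only covariate is a shock common to all $N$ units, and the error covariance is unrestricted. If the experts are right, the spatial coefficients are not identified. We show that they can be identified if the experts are wrong in an unknown set $S$ of rows. For several experts and almost all parameter values, a rank condition ensures that the true coefficients need the fewest wrong rows. For one expert, given by an undirected graph with degrees at most $d$, and for non-negative effects, identification holds whenever $|S|<N/(d+1)$ and the set $\partial S$ of correct units with a wrong neighbour is non-empty. This bound is sharp. Suppose further that errors are Gaussian and independent over $T$ periods, that degrees and parameters are bounded, that adjustments are bounded away from zero, and that $|S|$ stays a fixed factor below the bound. The minimax rate is then $(T|\partial S|)^{-1/2}$ once $T$ exceeds a multiple of $\log N$. For fixed $T\ge3$ and $|\partial S|$ proportional to $|S|$, uniformly consistent estimation is possible if and only if $|S|/\sqrt N\to\infty$.

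*Key words and phrases.* Spatial weight matrix; sparse adjustment; common shock; identification; instrumental variables; minimax rate.

## 1 Introduction

Spatial lag models describe how shocks travel between units through a spatial weight matrix. In finance and macroeconomics the observed shock is often the same for every unit, such as a market factor (Kou et al., 2018) or a monetary policy surprise (Ozdagli and Weber, 2017). The weight matrix is seldom known exactly. Lam and Souza (2019) therefore write it as a linear combination of "expert" matrices plus a sparse adjustment, and apply this model to stock returns with the Fama–French factors as covariates. Their theory requires the cross-moment matrix of instruments and outcomes to have rank $N$, and allows $o(\sqrt N)$ large adjustments to the experts. A common factor gives that matrix rank one, so the theory does not cover this kind of covariate.

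The obstacle is one of identification. If a row-normalized matrix is exactly right, all units respond equally to a common shock, whatever the strength of the spillovers. The instruments of Kelejian and Prucha (1998) collapse, and the mean of the data does not identify the spatial parameter (Martellosio, 2022, Proposition 3.1). One remedy is to restrict the error covariance, which is unattractive when neighbours may share unobserved shocks. Another, due to Liu and Lee (2010), uses known differences between the row sums of a matrix that has not been normalized.

The literature on misspecified weights treats errors in the matrix as damage to be limited. Lewbel et al. (2024) show when they can be ignored. Chernozhukov et al. (2022) estimate sparse deviations from a given matrix, and Li et al. (2026) correct for dense measurement error. These papers draw their instruments from unit-specific variables.

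This paper asks whether the errors can themselves supply the missing variation. A unit whose row is wrong responds unusually to the common shock. Its neighbours then respond unusually too, in proportion to the spatial parameter. The difficulty is that we know neither which rows are wrong nor by how much, so a spillover might be mistaken for further errors.

We find that the answer is yes. With several experts, a rank condition gives generic identification, and one wrong entry can be enough (Theorem 1). With one expert built from a graph and non-negative effects, genericity is unnecessary, and we find the sharp bound on the number of wrong rows (Theorem 2). Under the Gaussian and boundedness assumptions of Section 3.1, precision in long panels is set by the boundary of the wrong set, and need not improve with $N$ (Theorem 3). In short panels, when that boundary is proportional to the wrong set, consistency needs *more* than order $\sqrt N$ wrong rows (Theorems 4 and 5). This reverses the condition of Lam and Souza (2019).

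Two other literatures are close. Choosing the coefficients that leave the fewest violations is the idea behind the majority and plurality rules for invalid instruments (Kang et al., 2016; Guo et al., 2018). There the first stage is a separate input, whereas here the violations create it. Our reduced form is also a case of blind deconvolution on a graph (Segarra et al., 2017). Ye and Mateos (2024) recover a general invertible filter from many signals with Bernoulli–Gaussian sources. Our filter is parametric, but we have one signal, an unknown baseline and arbitrarily placed sources, and we obtain matching lower bounds.

Section 2 presents the model and the estimators, and Section 3 the assumptions and theorems. Section 4 discusses computation, Section 5 gives examples, and Section 6 concludes. All proofs follow in the supplementary material.

## 2 Model and Motivation

We consider model (2.4) of Lam and Souza (2019) with a common covariate:

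$$y_t=\mu+Wy_t+\beta f_t\mathbf 1+\epsilon_t,\qquad W=A+\sum_{r=1}^M\delta_rW_{0r},\qquad t=1,\dots,T.\tag{2.1}$$

The experts $W_{0r}$ are known and satisfy $W_{0r}\mathbf 1=\mathbf 1$. They and the adjustment $A$ have zero diagonals. The scalars $f_t$ are observed, non-random and not all equal. The errors $\epsilon_t$ are independent $N(0,\Sigma_\epsilon)$. The fixed effects $\mu$ and the positive definite matrix $\Sigma_\epsilon$ are unknown.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. A parameter is *admissible* if $\beta\ne0$ and $\|W\|_\infty<1$. Row $i$ is *wrong* if the $i$th row of $A$ is non-zero. We denote the set of wrong rows by $S$ and the set of correct rows by $R$.

### 2.1 Instruments and the reduced form

The reduced form is

$$y_t=\tilde\mu+gf_t+u_t,\qquad g=\beta(I-W)^{-1}\mathbf 1,\qquad u_t\sim N(0,\Omega).\tag{2.2}$$

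Since $\mu$ and $\Sigma_\epsilon$ are free, so are $\tilde\mu$ and $\Omega$. Two values of $(\beta,\delta,A)$ are thus observationally equivalent exactly when they give the same $g$. Further common factors would add only multiples of $g$. The loadings satisfy

$$g=Z(g)\binom{\beta}{\delta}+a,\qquad Z(g)=(\mathbf 1,W_{01}g,\dots,W_{0M}g),\qquad a=Ag,\tag{2.3}$$

and $a$ vanishes on $R$.

If $A\mathbf 1=0$, and in particular if the experts are right, then $g$ is the constant $\beta/(1-\sum_r\delta_r)$. Otherwise $g$ varies across units, and the correct rows of (2.3) form an exact regression.

For one expert we write $W=\rho W_0+A$. The points $((W_0g)_i,g_i)$ with $i\in R$ then lie on a line of slope $\rho$. If $A\ge0$, $\rho\ge0$ and $\beta>0$, the wrong rows lie above this line. Both estimators below are for this case.

### 2.2 An estimator for long panels

Split the periods into two halves. Let $\hat g^{(k)}$ be the vector of least squares slopes of $y_t$ on $(1,f_t)$ in half $k$. With constants $\eta,\sigma,B$ from Section 3.1, put

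$$c_T=\{\log(N\vee T)/T\}^{1/2},\qquad\lambda=4\sigma\sqrt B\,c_T.$$

1. For $\rho'\in[0,\eta]$, let $\hat r(\rho')=(I-\rho'W_0)\hat g^{(1)}$ and
$$\hat S(\rho')=\{i:\hat r_i(\rho')>\min_j\hat r_j(\rho')+2\lambda\}.$$
Let $\tilde\rho$ minimize $|\hat S(\rho')|$. Put $\hat S=\hat S(\tilde\rho)$, $\hat R=\hat S^c$ and $\tilde\beta=\min_j\hat r_j(\tilde\rho)+\lambda$.

2. Predict the spillover received by the correct units,
$$\tilde v=(I-\tilde\rho W_0^{\hat R\hat R})^{-1}W_0^{\hat R\hat S}\Big(\hat g^{(1)}_{\hat S}-\frac{\tilde\beta}{1-\tilde\rho}\mathbf 1\Big),$$
where superscripts denote submatrices. Let $z$ equal $\tilde v$ minus its average on $\hat R$, and zero on $\hat S$.

3. Set $\hat\rho=z^{\rm T}\hat g^{(2)}/z^{\rm T}W_0\hat g^{(2)}$, or zero if the denominator vanishes.

Step 2 imitates the best instrument of Lee (2003). For inference we follow Anderson and Rubin (1949). Let $\mathcal C$ be the set of $\rho_0\in[0,1]$ for which the usual $t$-test, at a fixed level, accepts a zero slope in the regression of $z^{\rm T}(y_t-\rho_0W_0y_t)$ on $(1,f_t)$ in the second half.

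### 2.3 An estimator for short panels

When $T$ is small the wrong rows cannot be located. Let $\hat g$ be the full-sample slope, and normalize $f_t$ so that $\sum_t(f_t-\bar f)^2=T$. Choose a unit vector $q\in\mathbb R^T$ orthogonal to the constant and to $(f_t)$, and put $\xi'=T^{-1/2}\sum_tq_ty_t$. Then $\xi'$ is an independent copy of $\hat g-g\sim N(0,\Omega/T)$. With $H=I-\mathbf 1\mathbf 1^{\rm T}/N$, define

$$\hat Q(\rho')=\hat g^{\rm T}G\hat g-\xi'^{\rm T}G\xi',\qquad G=H(I-\rho'W_0)^{\rm T}W_0(I-\rho'W_0)H.$$

Let $\check\rho$ be the smallest $\rho'\in[0,1]$ with $\hat Q(\rho')\le0$, or 1 if there is none. This is a quadratic moment in the style of Kelejian and Prucha (1999), applied to the loadings in place of the errors.

## 3 Properties of the Estimators

### 3.1 Assumptions

Theorem 1 needs none of the assumptions below. For the other results, fix constants $d\ge1$, $0<\tau<\eta<1$, $B\ge2$, $\sigma>0$ and $0<\kappa<1$.

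**M1.** There is one expert $W_0$. It is the row-normalized adjacency matrix of an undirected graph with all degrees between 1 and $d$.

**M2.** We have $\rho\ge0$, $A\ge0$, $\|W\|_\infty\le\eta$ and $1/B\le\beta\le B$. Every non-zero row of $A$ sums to at least $\tau$.

**M3.** $\|\Omega\|\le\sigma^2$.

**M4.** The boundary $\partial S=\{i\in R: i\text{ has a neighbour in }S\}$ is non-empty, and $|S|\le\kappa N/(d+1)$.

**R1.** $T\ge3$ and $\sum_t(f_t-\bar f)^2=T$.

**R2.** In each half of the sample, the sum of squares of $f_t$ about its own mean is at least $T/B$.

Let $\mathcal P(S)$ be the set of parameters that satisfy M2 and M3 and have wrong set $S$. Positive constants $c,C$ depend only on the constants above, and may change from line to line.

Assumption M1 covers contiguity and membership of small groups. Assumption M2 says that the expert omits or understates links, and that its errors are not negligible. Neither the number nor the destinations of a unit's omitted links are restricted. Assumption M3 allows any pattern of weak cross-sectional correlation, including correlation that follows $W_0$. The substantive exclusion restriction is in (2.1): correct units have the same direct exposure $\beta$ to the shock.

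### 3.2 Identification of the model

Fix a set $J$ of off-diagonal positions, and let $S$ be the set of rows that it meets.

**Theorem 1** (Several experts). *Consider admissible parameters with $A$ supported on $J$.*

*(i) If the rows $R$ of $Z(g)$ have rank less than $M+1$, then a continuum of values of $(\beta,\delta)$ is compatible with $g$ and with no wrong rows outside $S$.*

*(ii) Suppose that some vector $a^0$, supported on $S$, has the following property: every non-trivial linear combination of the columns of $Z(a^0)$ is non-zero in at least $M+2$ rows of $R$. Then, for Lebesgue-almost every $(\beta,\delta,A_J)$, each admissible parameter with the same $g$ and a different $(\beta,\delta)$ has more than $|S|$ wrong rows.*

The condition in (ii) involves only the experts and $S$. Signs are unrestricted, and the wrong rows may be a majority. For non-negative effects there is no exceptional null set.

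**Theorem 2** (Sharp threshold). *Let M1 hold, and consider admissible parameters with $\rho\ge0$, $A\ge0$ and $\beta>0$.*

*(i) Among those with $\partial S\neq\emptyset$ and $|S|<N/(d+1)$, the vector $g$ determines $\rho$, $\beta$ and $S$.*

*(ii) Let the graph be $d$-regular. Suppose $S$ contains no edge and every other unit has exactly one neighbour in $S$, so that $|S|=N/(d+1)$. Then for each $\bar\rho<1$, a single $g$ is compatible with $S$ and every $\rho\in[0,\bar\rho]$.*

**Remark 1.** The individual links are not identified, since $A$ enters (2.3) only through $Ag$. With the instrument $f_t\mathbf 1$, the loss in the LASSO problem (2.7) of Lam and Souza (2019) likewise depends on $A$ only through $A\hat g$. When its row-sum constraint is slack, the penalty therefore links each wrong unit to the other unit with the largest $|\hat g_j|$, whatever the true links are.

### 3.3 Main results

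**Theorem 3** (Long panels). *Let M1, M4, R1 and R2 hold. There is a constant $c_0>0$ such that the following hold when $c_T\le c_0$.*

*(i) For every parameter in $\mathcal P(S)$, we have $\mathbb P(\hat S\ne S)\le2/(N\vee T)$, and for all $x>0$,*

$$\mathbb P\Big(|\hat\rho-\rho|>\frac{Cx}{\sqrt{T|\partial S|}}\Big)\le2e^{-x^2/2}+\frac3{N\vee T}.$$

*(ii) The coverage of $\mathcal C$ is within $2/(N\vee T)$ of its nominal value. Its diameter is $O_p((T|\partial S|)^{-1/2})$ as $T\to\infty$.*

*(iii) Every estimator $\rho^\dagger$, even one that knows $S$, satisfies*

$$\sup_{\mathcal P(S)}\mathbb P\Big(|\rho^\dagger-\rho|\ge\frac{c}{\sqrt{T|\partial S|}}\Big)\ge\frac14.$$

Thus $\hat\rho$ attains the minimax rate for each $S$ separately, without knowing $S$.

For short panels, fix $0<\alpha\le1/d$ and let $1\le n\le\kappa N/(d+1)$. Let $\mathcal P_n$ be the union of $\mathcal P(S)$ over sets with $|S|=n$ and $|\partial S|\ge\alpha n$. Let $\mathcal P_n^0$ be the union over sets of size $n$ that contain no edge. Such sets have $|\partial S|\ge n/d$, so $\mathcal P_n^0\subset\mathcal P_n$.

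**Theorem 4** (Short panels). *Let M1 and R1 hold.*

*(i) For all $N$ and $T$, every estimator $\rho^\dagger$ satisfies*

$$\sup_{\mathcal P_n^0}\mathbb P\big(|\rho^\dagger-\rho|\ge c\min\{1,e^{-CT}\sqrt N/n\}\big)\ge\tfrac14.$$

*(ii) Let $T$ be fixed and $N\to\infty$. An estimator of $\rho$ that is uniformly consistent over $\mathcal P_n$ exists if and only if $n/\sqrt N\to\infty$.*

Part (i) also shows that $T$ must be at least of order $\log N$ for consistency when $n\le N^\gamma$ with $\gamma<1/2$. So the panel length in Theorem 3 cannot be reduced in general. The estimator behind (ii) is a minimum distance construction that uses $n$ and the constants of the class. For scattered errors, the explicit estimator $\check\rho$ needs no such knowledge.

**Theorem 5** (Scattered errors). *Let M1 and R1 hold. Let $|S|=n\ge1$, and let $e(S)$ be the number of edges inside $S$. Uniformly over $S$ and $\mathcal P(S)$,*

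$$\check\rho-\rho=O_p\Big(\frac1{\sqrt{nT}}+\frac{\sqrt N}{nT}+\frac nN+\frac{e(S)}n\Big).$$

*In particular, for fixed $T$ and $\sqrt N\le n\le N^{3/4}$, the minimax rate over $\mathcal P_n^0$ is $\sqrt N/n$.*

If $S$ is drawn uniformly at random, then $\mathbb Ee(S)\le dn^2/N$, so the last term is no larger in order than $n/N$.

## 4 Practical Implementation

Step 1 of Section 2.2 is a search over one variable. The set $\hat S(\rho')$ changes only where two coordinates of $\hat r(\rho')$ differ by exactly $2\lambda$. It is enough to examine these $O(N^2)$ points and the two endpoints. Step 2 solves one sparse linear system. The set $\mathcal C$ solves a quadratic inequality, and $\check\rho$ is found from a quadratic polynomial. No step estimates $\Sigma_\epsilon$. The estimator $\hat\rho$ uses the bounds $\eta$, $\sigma$ and $B$, but not $\tau$ or $|S|$.

## 5 Illustrations

The examples here are analytical. We report no numerical experiments.

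*Inverse distances.* Place $N\ge4M+4$ units at equal spacing on a circle. Let $W_{0r}$ be the row-normalized matrix with entries proportional to $d_{ij}^{-r}$, for $r=1,\dots,M$. Let $S=\{k\}$, and take $a^0$ to be the coordinate vector $e_k$. On $R$, a non-trivial combination of the columns of $Z(e_k)$ is a non-zero polynomial of degree at most $M$ in $1/d_{ik}$. There are at least $2M+2$ distinct distances, so Theorem 1(ii) applies. One wrong entry generically identifies all $M$ coefficients.

*Groups and lattices.* For groups of size $d+1$, Theorem 2(ii) applies when every group has one wrong row. For rook contiguity on a torus whose sides are multiples of five, it applies to $\{(i,j):i+2j\equiv0\bmod5\}$. The threshold there is $N/5$.

*Placement of the errors.* On a ring, $n$ consecutive wrong rows give the rate $T^{-1/2}$ for every $n$ allowed by M4. On a planar lattice, a square block gives $T^{-1/2}n^{-1/4}$, and non-adjacent errors give $(nT)^{-1/2}$. On an expander graph every placement gives $(nT)^{-1/2}$.

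*Signed adjustments.* The sign condition in Theorem 2 cannot be dropped. For small $t>0$, the vector $g=\mathbf 1+te_k$ is compatible with every $\rho\in(0,1/2]$. One takes $\beta=1-\rho$ and $a=t(e_k-\rho W_0e_k)$, which needs at most $d+1$ wrong rows.

## 6 Conclusion

With a common shock and row-normalized experts, the sparse adjustment is the source of identification. Under the conditions above, the data reveal the spatial coefficients and the rows in which the experts fail, though not the missing links. Our rates are for one expert of bounded degree, non-negative effects and Gaussian errors that are independent over time. Rates for several experts remain open, as does the short-panel rate for clustered errors or for $n>N^{3/4}$.

## Supplementary Material

### S.1 Proof of Theorem 1

Write $\theta=(\beta,\delta^{\rm T})^{\rm T}$.

(i) Let $\Delta\ne0$ satisfy $Z(g)_R\Delta=0$. For each $i$ there is a $j\ne i$ with $g_j\ne0$. Otherwise $g=\beta\mathbf 1+Wg$ would give $g_i=\beta$ and $W_{ji}=-1$ for $j\neq i$, contradicting admissibility. Replace $\theta$ by $\theta+t\Delta$, and for each $i\in S$ subtract $t(Z(g)\Delta)_i/g_j$ from one such entry $A_{ij}$. Equation (2.3) still holds, and the new parameter is admissible for small $t$.

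(ii) We show that two properties hold almost everywhere.

*First, $Z(g)$ has the property assumed for $Z(a^0)$.* That property says that every submatrix formed from $|R|-M-1$ rows of $R$ has full column rank. Each of the corresponding Gram determinants is a rational function of $(\theta,A_J)$, so it suffices to find one point where all are non-zero.

Take $\beta=1$ and $\delta=0$. For each $i\in S$ choose $(i,j)\in J$ and set $A_{ij}=ta_i^0/(1+ta_j^0)$, with $t\ne0$ small. Then $g=\mathbf 1+ta^0$, and $Z(g)$ is obtained from $Z(a^0)$ by invertible column operations.

*Second, no admissible parameter with the same $g$ has $M+2$ correct rows inside $S$.* Fix $U\subset S$ with $|U|=M+2$, and suppose these rows are correct for a parameter with coefficients $\theta'$. Then

$$g_i=(Z(g)\theta)_i\quad(i\in R),\qquad g_i=(Z(g)\theta')_i\quad(i\in U).$$

In each equation the coefficients of $g$ on the right have absolute sum below one. The system therefore determines $g_{R\cup U}$ as a smooth function of $(\theta,\theta',g_{S\setminus U})$, on an open subset of $\mathbb R^{M+|S|}$. Hence $(\theta,g_S)$ lies in a null subset of $\mathbb R^{M+1+|S|}$.

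It remains to pull this null set back. With $\Pi=(I-W)^{-1}$, we have $\partial g/\partial A_{ij}=g_j\Pi e_i$. The submatrix $\Pi^{SS}$ is invertible, because its determinant is $\det(I-W^{RR})/\det(I-W)$. So $(\theta,A_J)\mapsto(\theta,g_S)$ is a submersion wherever no $g_j$ vanishes. This is almost everywhere, since $g_j$ is rational and equals $\beta$ at $W=0$. Preimages of null sets under a submersion are null.

Now take a parameter with both properties, and an equivalent one with $\theta'\ne\theta$. On rows that are correct for both, $Z(g)(\theta'-\theta)=0$. By the first property, the second parameter is wrong in at least $M+2$ rows of $R$. By the second, it is correct in at most $M+1$ rows of $S$. ∎

### S.2 A stability lemma and the proof of Theorem 2

Assume M1 and M2. The degree vector is a left eigenvector of $W_0$ with eigenvalue one. So for every $k$,

$$\|W_0^k\|_\infty=1,\qquad\|W_0^k\|_1\le d,\qquad\|W_0^k\|\le\sqrt d.\tag{S.1}$$

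The same upper bounds hold for powers of principal submatrices.

Put $h=g-\beta(1-\rho)^{-1}\mathbf 1$, $v=W_0h$ and $\tau_0=\tau/B$. Since $\beta\le g_i\le B/(1-\eta)$, we have $\tau_0\le a_i\le C$ on $S$. Equation (2.3) gives

$$h=\rho v+a,\qquad h=(I-\rho W_0)^{-1}a\ge a\ge0,\qquad v_i\ge\tau_0/d\ \text{ for } i\in\partial S.\tag{S.2}$$

By (S.1), the entries of $h$ and $v$ are bounded, and they sum to at most $C|S|$.

**Lemma 1.** *Let $\partial S\ne\emptyset$ and $|S|<N/(d+1)$. For $\rho'\in[0,\eta]$ and $\beta'\in\mathbb R$, put $r=g-\rho'W_0g-\beta'\mathbf 1$. Suppose $r_i\ge-\varepsilon$ for all $i$, and $r_i\le\varepsilon$ outside a set $S'$ with $|S'|\le|S|$. If $0\le\varepsilon\le c$, then $S'=S$ and $|\rho'-\rho|+|\beta'-\beta|\le C\varepsilon$.*

*Proof.* We have $N-|S|>d|S'|$ and $N-|S'|>d|S|$. So some $i\notin S$ has no neighbour in $S'$, and some $i'\notin S'$ has no neighbour in $S$.

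Put $\Delta=\rho-\rho'$ and $m=\max_Rv_j\ge\tau_0/d$. Then $r-a=\Delta v+b\mathbf 1$ for a scalar $b$. Also $v_{i'}\le\rho m$, because $h_j=\rho v_j$ on $R$. We claim that $r\ge a-C\varepsilon\mathbf 1$.

*Case $\Delta\le0$.* At a unit attaining $m$, we get $b-|\Delta|m\ge-\varepsilon$. At $i'$, we get $b-|\Delta|\rho m\le\varepsilon$. Hence $b\ge-\varepsilon$ and $|\Delta|(1-\rho)m\le2\varepsilon$. Since $v$ is bounded, the claim follows.

*Case $\Delta>0$.* Put $h'=g-\beta'(1-\rho')^{-1}\mathbf 1$ and $v'=W_0h'$. Then $h'=\rho'v'+r$, so every entry of $v'$ is at least $-\varepsilon/(1-\eta)$. Write $r-a=\Delta v'+b'\mathbf 1$ and $m'=\max_{j\notin S'}v_j'$.

At a unit attaining $m'$, we get $\Delta m'+b'\le\varepsilon$. At $i$, we have $a_i=0$ and $v_i'\le\rho'm'+\varepsilon$. Therefore

$$-\varepsilon\le\Delta v_i'+b'\le\rho'(\varepsilon-b')+\varepsilon+b'.$$

So $b'\ge-3\varepsilon/(1-\eta)$, and the claim follows again.

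For small $\varepsilon$ the claim gives $r_j>\varepsilon$ on $S$. Thus $S\subset S'$, and so $S'=S$. Now $|\Delta v_j+b|\le\varepsilon$ on $R$. Comparing $i'$ with a unit attaining $m$ gives $|\Delta|(1-\rho)m\le2\varepsilon$. The bounds on $b$ and on $\beta'-\beta$ follow. ∎

*Proof of Theorem 2.* (i) Two such parameters satisfy M2 for suitable constants. If they have the same $g$, label them so that $|S'|\le|S|$, and apply Lemma 1 with $\varepsilon=0$.

(ii) Take $g=\mathbf 1+t\mathbf 1_S$ and $\beta=1-\rho(1+t/d)$. Give each wrong row a single entry $t(1+\rho/d)$, in a column outside $S$. Then (2.3) holds. For small $t>0$, the parameter is admissible with $\beta>0$ for all $\rho\le\bar\rho$. ∎

### S.3 Proof of Theorem 3

Write $p=|\partial S|$ and $\xi^{(k)}=\hat g^{(k)}-g$. The vectors $\xi^{(1)},\xi^{(2)}$ are independent and Gaussian, with covariance matrices of norm at most $\sigma^2B/T$. By a union bound, the event $E=\{\max_i|\xi_i^{(1)}|\le\lambda/2\}$ has probability at least $1-2/(N\vee T)$. We condition on the first half of the sample and assume $E$.

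(i) Each coordinate of $\hat r(\rho')$ is within $\lambda$ of its noise-free value. Hence $\hat S(\rho)\subset S$, and so $|\hat S|\le|S|$. Lemma 1 applies to $(\tilde\rho,\tilde\beta,\hat S)$ with $\varepsilon=2\lambda$. It gives $\hat S=S$ and $|\tilde\rho-\rho|+|\tilde\beta-\beta|\le C\lambda$.

By (S.2),

$$v_R=(I-\rho W_0^{RR})^{-1}W_0^{RS}h_S.$$

For any vector $x$, the product $W_0^{RS}x$ is supported on $\partial S$, so its norm is at most $\sqrt p\max_i|x_i|$. With (S.1) and the resolvent identity, this gives

$$\|v_R\|\le C\sqrt p,\qquad\|\tilde v-v_R\|\le C\lambda\sqrt p.$$

Let $\bar v$ be the average of $v_R$, and let $z^*=v_R-\bar v\mathbf 1$, extended by zero. Then $\|z-z^*\|\le C\lambda\sqrt p$ and $\|z\|\le C\sqrt p$.

We next bound $\|z^*\|$ from below. For $i\in R\setminus\partial S$, we have $v_i=\rho(W_0v)_i$, which reads

$$(1-\rho)\bar v=\rho(W_0z^*)_i-z_i^*.$$

By M4 there are at least $(1-\kappa)N$ such units. Squaring and summing gives $N\bar v^2\le C\|z^*\|^2$. Hence

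$$p\tau_0^2/d^2\le\|v_R\|^2\le\|z^*\|^2+N\bar v^2\le C\|z^*\|^2.$$

For small $c_0$ it follows that $z^{\rm T}W_0g=z^{\rm T}z^*\ge cp$.

Since $z^{\rm T}\mathbf 1=z^{\rm T}a=0$,

$$\hat\rho-\rho=\frac{z^{\rm T}(I-\rho W_0)\xi^{(2)}}{z^{\rm T}z^*+z^{\rm T}W_0\xi^{(2)}}.$$

Both noise terms are centred Gaussian with variance at most $Cp/T$. The denominator is at least $cp/2$, except with probability $2e^{-cTp}\le1/(N\vee T)$. The Gaussian tail bound for the numerator completes (i).

(ii) We have $z\ne0$ and $z^{\rm T}A=0$, so

$$z^{\rm T}(y_t-\rho W_0y_t)=z^{\rm T}\mu+z^{\rm T}\epsilon_t.$$

At $\rho_0=\rho$ the $t$-statistic therefore has exactly the Student distribution. This gives the coverage statement.

At a general $\rho_0$, the fitted slope is $(\hat\rho-\rho_0)z^{\rm T}W_0\hat g^{(2)}$. Its standard error is computed from the residuals of $z^{\rm T}u_t-\rho_0z^{\rm T}W_0u_t$. It is thus $O_p(\sqrt{p/T})$ uniformly in $\rho_0\in[0,1]$, which gives the diameter.

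(iii) We use a construction that also serves for Theorem 4. Put $\tau_1=(\tau+\eta)/2$.

**Lemma 2.** *Let $|S|\le N/2$ and $0\le\Delta\le c$. Suppose $\max_i|h_i-\tau_1(\mathbf 1_S)_i|\le2\Delta$, and that $(I-\Delta W_0)h$ vanishes outside $S$. Then $\mathcal P(S)$ contains a parameter with $\rho=\Delta$, $g=\mathbf 1+h$, $\Omega=\sigma^2I$ and $\tilde\mu=-g\bar f$.*

*Proof.* Put $\beta=1-\Delta$ and $a=(I-\Delta W_0)h$. For each $i\in S$ choose a different $j\notin S$, and set $A_{ij}=a_i/g_j=\tau_1+O(\Delta)$. Then (2.3) and M2 hold. Finally take $\Sigma_\epsilon=\sigma^2(I-W)(I-W)^{\rm T}$ and $\mu=(I-W)\tilde\mu$. ∎

For these parameters, $\hat g\sim N(g,\sigma^2I/T)$ is sufficient. We also use the standard testing bound from Pinsker's inequality. If two laws, or mixtures of laws, have $\rho=0$ and $\rho=\Delta$ and Kullback–Leibler divergence at most $1/2$, then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them.

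Apply Lemma 2 first with $\rho=0$ and $h=\tau_1\mathbf 1_S$. Apply it again with $\rho=\Delta$, the same $h_S$, and

$$h_R=\Delta\tau_1(I-\Delta W_0^{RR})^{-1}W_0^{RS}\mathbf 1.$$

The two vectors $g$ differ by at most $C\Delta\sqrt p$ in norm, so the divergence is at most $C\Delta^2Tp$. Take $\Delta=c(Tp)^{-1/2}$. ∎

### S.4 Proof of Theorem 4

(i) As in sparse signal detection (Ingster, 1997), we randomize the positions of the errors. The graph has an edge-free set of at least $N/(d+1)$ units. Within it, take $n$ disjoint groups of equal size $k\ge N/\{2(d+1)n\}$. Form $S$ by drawing one unit uniformly from each group, and put $s=\mathbf 1_S$.

Use Lemma 2 with $h=\tau_1s$ under hypothesis 0. Under hypothesis 1, use

$$h=\tau_1(I-\Delta W_0)^{-1}s=\tau_1s+\Delta\tau_1\Psi s,\qquad\Psi=W_0(I-\Delta W_0)^{-1}.$$

For $\Delta\le1/2$, we have $\|\Psi\|_\infty\le2$ and $\|\Psi\|\le2\sqrt d$.

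We pass to a more informative experiment. Put $\gamma^2=\sigma^2/\{T(1+4d)\}$. Under hypothesis $\iota\in\{0,1\}$, and given $s$, observe independent vectors

$$X\sim N(\tau_1s,\gamma^2I),\qquad Y\sim N(\iota\Delta\tau_1s,\gamma^2I).$$

The matrix $\sigma^2I/T-\gamma^2(I+\Psi\Psi^{\rm T})$ is positive semi-definite. Adding independent Gaussian noise with this covariance to $\mathbf 1+X+\Psi Y$ reproduces the law of $\hat g$ under both hypotheses. So it suffices to bound the divergence for $(X,Y)$, and this adds over the groups.

Consider one group, and put $\vartheta=\tau_1/\gamma$, so that $\vartheta^2=CT$. The law of $X$ is the same under both hypotheses. Given $X$, unit $j$ is the wrong one with probability $\omega_j=L_j/\sum_lL_l$, where $L_j=\exp(\vartheta X_j/\gamma-\vartheta^2/2)$.

Given $X$, the vector $Y/\gamma$ has law $\sum_j\omega_jN(\vartheta\Delta e_j,I)$ under hypothesis 1, and $N(0,I)$ under hypothesis 0. The chi-square divergence for the group is therefore

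$$(e^{\vartheta^2\Delta^2}-1)\,\mathbb E\sum_j\omega_j^2.$$

By symmetry, $\mathbb E\sum_j\omega_j^2=\mathbb E(\omega_1\mid1\in S)$. The inequality between arithmetic and harmonic means gives $\omega_1\le k^{-2}\sum_lL_1/L_l$. Given $1\in S$, the $L_l$ are independent, and $\mathbb EL_1=\mathbb EL_l^{-1}=e^{\vartheta^2}$ for $l\ne1$. Hence $\mathbb E\sum_j\omega_j^2\le e^{2\vartheta^2}/k$.

The total Kullback–Leibler divergence is thus at most $C\Delta^2e^{4\vartheta^2}n^2/N$. Take $\Delta=c\min\{1,e^{-2\vartheta^2}\sqrt N/n\}$.

(ii) Necessity follows from (i). For sufficiency, define

$$m_{jk}(g)=\sum_i(Hg)_i^j(W_0Hg)_i^k,\qquad j+k\ge2.$$

*Estimating the moments.* Following Stefanski (1989), put $\hat m_{jk}=\mathrm{Re}\,m_{jk}(\hat g+\sqrt{-1}\,\xi')$. The law of $\hat g-g+\sqrt{-1}\,\xi'$ is invariant under multiplication by complex numbers of modulus one. Every non-constant monomial in this vector thus has mean zero, and $\hat m_{jk}$ is unbiased.

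The Gaussian Poincaré inequality bounds the variance of $\hat m_{jk}$ by $\sigma^2/T$ times its expected squared gradient. The matrices $H$ and $W_0H$ have bounded norm. All coordinates being raised to powers are Gaussian with bounded means and variances. Hence $\mathrm{var}(\hat m_{jk})\le C_{jk}N$.

Define the distance

$$D(m,m')=\sum_{j+k\ge2}2^{-j-k}\min\{1,|m_{jk}-m_{jk}'|/n\}.$$

Estimate $\rho$ by its value at a parameter of $\mathcal P_n$ whose moments minimize the distance to $\hat m$ to within $1/N$. If $n/\sqrt N\to\infty$, the distance between the fitted and true moments tends to zero in probability, uniformly. It remains to show that $D(m,m')\to0$ along two sequences in $\mathcal P_n$ implies $\rho-\rho'\to0$.

*The moments determine $\rho$.* Suppose not, and let $\bar h$ be the average of $h$. Pass to a subsequence on which $n/N\to\pi$ and $\rho,\rho',\bar h,\bar h'$ converge, with $\rho-\rho'\to\Delta>0$.

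Let $\nu$ put mass $1/n$ at each point $(x_1,x_2)=(h_i-\bar h,v_i-\bar h)$, and define $\nu'$ likewise. Their moments are $m_{jk}/n$ and $m_{jk}'/n$. Since $\bar h\le Cn/N$, the measures $|x|^2\nu$ and $|x|^2\nu'$ have bounded mass and bounded support. By the Weierstrass theorem,

$$\int\phi\,d(\nu-\nu')\to0\quad\text{for each continuous }\phi\text{ vanishing near the origin.}\tag{S.3}$$

*Case $\pi=0$.* Here $\bar h,\bar h'\to0$. By (S.2), all points of $\nu$ have $x_1-\rho x_2\ge-o(1)$. The units of $\partial S'$ carry $\nu'$-mass at least $\alpha$, and have $x_1-\rho x_2\le-\Delta\tau_0/d+o(1)$. This contradicts (S.3).

*Case $\pi>0$.* The two measures have the same bounded total mass, so (S.3) extends to all continuous $\phi$. Along a further subsequence, the probability measures $n\nu/N$ and $n\nu'/N$ have a common weak limit $\nu_\infty$. Using the limiting coefficients, define affine functions on the plane:

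$$\mathsf a=x_1-\rho x_2+(1-\rho)\bar h,\qquad\mathsf a'=x_1-\rho'x_2+(1-\rho')\bar h',\qquad\mathsf v'=x_2+\bar h'.$$

Up to a uniform $o(1)$, they equal $a_i$ at the points of $\nu$, and $a_i'$ and $v_i'$ at the points of $\nu'$. So under $\nu_\infty$, each of $\mathsf a$ and $\mathsf a'$ is zero with probability $1-\pi$, and at least $\tau_0$ otherwise. Moreover, for a constant $v_0$,

$$\mathsf a'-\mathsf a=\Delta(\mathsf v'-v_0).$$

It follows that $\mathsf v'\le v_0$ almost surely on $\{\mathsf a'=0\}$. The units of $\partial S'$ give the set $\{\mathsf a'=0,\ \mathsf v'\ge\tau_0/d\}$ probability at least $\alpha\pi$. Hence $v_0>0$.

Choose $\varepsilon>0$ with $\eta(v_0+\varepsilon)<v_0$. By weak convergence, all but $o(N)$ units outside $S'$ have $v_j'\le v_0+\varepsilon$. At least $N-dn$ units have no neighbour in $S'$, and they satisfy $v_i'=\rho'(W_0v')_i$. Since degrees are bounded, all but $o(N)$ of them have $v_i'\le\eta(v_0+\varepsilon)$.

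Thus $\nu_\infty(\mathsf v'<v_0)\ge1-d\pi$. On this event $\mathsf a>0$, so $\pi\ge1-d\pi$. This contradicts $\pi\le\kappa/(d+1)$. ∎

### S.5 Proof of Theorem 5

Put $\Delta=\rho-\rho'$. The mean of $\hat Q(\rho')$ is $r^{\rm T}W_0r$, where

$$r=(I-\rho'W_0)Hg=a+\Delta v-(1-\rho')\bar h\mathbf 1.$$

The terms involving $\bar h$ are $O(n^2/N)$, and $a^{\rm T}W_0a\le Ce(S)$. Hence

$$\mathbb E\hat Q(\rho')=\Delta K_1+\Delta^2K_2+O\{e(S)+n^2/N\},$$

with $K_1=a^{\rm T}(W_0+W_0^{\rm T})v$ and $K_2=v^{\rm T}W_0v$. We have $0\le K_2\le Cn$. Since $v\ge W_0a\ge0$, we also have $K_1\ge\|W_0a\|^2\ge n\tau_0^2/d^2$.

The three coefficients of the polynomial $\hat Q$ are Gaussian quadratic forms with matrices of bounded norm. Since $\|Hg\|^2\le Cn$, their variances are at most $C(n/T+N/T^2)$. Therefore

$$\varepsilon:=n^{-1}\sup_{\rho'\in[0,1]}|\hat Q(\rho')-\Delta K_1-\Delta^2K_2|$$

has the order stated in the theorem.

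We have $\hat Q(\rho')>0$ for all $\rho'<\rho-C\varepsilon$. If $\varepsilon\le c$, we also have $\rho+C\varepsilon\le1$ and $\hat Q(\rho+C\varepsilon)\le0$. So $|\check\rho-\rho|\le C\varepsilon$, and this bound is trivial when $\varepsilon>c$.

For fixed $T$, $e(S)=0$ and $n\le N^{3/4}$, every term is $O(\sqrt N/n)$. Theorem 4(i) gives the matching lower bound. ∎
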